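\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{Kernel Embeddings Below Input Sparsity Time\\ via Residual Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a polynomial kernel matrix can be spectrally approximated without reading most of the dataset, provided that the norms of the data points are known, as they are for normalized data. Consider $n$ points in $\RR^d$ whose kernel matrix $K$ has statistical dimension $s_\lambda\ge1$ at regularization $\lambda$. For fixed degree, our algorithm reads
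$\tO\big(s_\lambda n/\epsilon^2+s_\lambda d/\epsilon+\tr(K)/(\epsilon\lambda)\big)$
entries of the data. A lower bound shows that this is optimal in every parameter, up to logarithmic factors, until it reaches the trivial bound $nd$. For unit vectors, $\lambda\ge1/s_\lambda$, and fixed degree and accuracy, the runtime is $\tO(s_\lambda^2(n+d))$. This eliminates the input sparsity term, which is the leading term in the runtime of Woodruff and Zandieh (2020) and of its later improvements. No incoherence is assumed, the dependence on the degree is polynomial, and the algorithm extends to Gaussian and dot-product kernels.
\end{abstract}

\section{Introduction}
A kernel method sees its $n$ training points through an $n\times n$ matrix of similarities, and for large $n$ this matrix is too expensive to form. The usual remedy is to replace it by a low-rank surrogate, obtained from random features, landmark points, or sketches \citep{rr08,anw14,mm17,ahle20,wz20,swyz21,wz22}. The fastest of these constructions spend time nearly proportional to the number of non-zero entries of the data, plus a term that does not involve the ambient dimension. Such \emph{input sparsity time} is commonly regarded as the best one can hope for. In this paper we show that, over a wide range of regularization parameters, the only step that needs the whole input is the computation of the $n$ norms of the data points.

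\subsection{Problem Definition}\label{sec:def}
Let $X\in\RR^{d\times n}$ have columns $x_1,\dots,x_n$, and let $K\in\RR^{n\times n}$ be their kernel matrix. Given $\epsilon\in(0,1)$ and $\lambda>0$, we want a matrix $Z\in\RR^{s\times n}$ with few rows for which $Z^\top Z$ is an \emph{$(\epsilon,\lambda)$-spectral approximation} to $K$:
\begin{equation}\label{eq:spectral}
\frac{K+\lambda I}{1+\epsilon}\preceq Z^\top Z+\lambda I\preceq\frac{K+\lambda I}{1-\epsilon}.
\end{equation}
Two quantities govern the cost, the statistical dimension and the normalized trace:
\[
s_\lambda=s_\lambda(K):=\tr\big(K(K+\lambda I)^{-1}\big),\qquad \kappa:=\tr(K)/\lambda .
\]
For the degree-$q$ polynomial kernel $K_{ij}=\langle x_i,x_j\rangle^q$ with $\kappa/\epsilon\le\poly(n)$, the main theorem of \citet{wz20} achieves \eqref{eq:spectral} with $s=O(\epsilon^{-2}s_\lambda\log n)$ in time
\begin{equation}\label{eq:wz}
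O\big(\poly(\epsilon^{-1},q,\log n)\cdot s_\lambda^2n+q^{5/2}\log^4n\cdot\nnz(X)\big),
\end{equation}
where $\nnz(X)$ counts the non-zero entries of $X$.

If nothing is known about $X$, a term $\nnz(X)$ is unavoidable, because a single unread entry could be huge. That argument fails when the norms $\|x_i\|_2$ are known, and they often are. Examples include normalized embeddings, sign vectors, and $0/1$ vectors stored as lists of known length. We therefore work in the following model.
\begin{itemize}
\item The norms $\|x_1\|_2,\dots,\|x_n\|_2$ are given.
\item Any entry $X_{\alpha,i}$ can be read at unit cost.
\item Each column has at most $t$ non-zero entries, and listing them counts as $t$ reads. For a dense array, $t=d$.
\end{itemize}
As in Algorithm~1 of \citet{wz20}, an upper bound $\mu\ge\max\{1,s_\lambda\}$ is part of the input. We study the following question.

\medskip\noindent{\bf Q:} \emph{If the norms of the data points are known, can \eqref{eq:spectral} be achieved in time $o(\nnz(X))$? How many entries of $X$ have to be read?}

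\subsection{Our Results}
Our main theorem answers the first part of {\bf (Q)}. The notation $\tO$ hides factors polylogarithmic in $n,d,q,1/\epsilon$ and $2+\kappa$.

\begin{theorem}\label{thm:poly}
Let $x_1,\dots,x_n\in\RR^d$ have known norms and at most $t$ non-zero entries each. Let $q$ be a positive integer, $K_{ij}=\langle x_i,x_j\rangle^q$, $\epsilon\in(0,1)$, $\lambda>0$, and $\mu\ge\max\{1,s_\lambda\}$. There is an algorithm that, with probability $1-1/\poly(n)$, returns $Z\in\RR^{s\times n}$ satisfying \eqref{eq:spectral} with $s=O(s_\lambda/\epsilon)$. It reads
\[
\tO\Big(\frac{q^2}{\epsilon^2}\,\mu n+\frac q\epsilon\,\mu t+\frac q\epsilon\,\kappa\Big)
\]
entries of $X$ and runs in time $\tO\big(\poly(q/\epsilon)\cdot(\mu^2n+\mu^2t+\mu\kappa)\big)$.
\end{theorem}

To compare with \eqref{eq:wz}, take unit vectors, so that $\kappa=n/\lambda$, and let $\mu=\Theta(s_\lambda)$ and $\lambda\ge1/\mu$. The runtime is then $\tO(\poly(q/\epsilon)\, s_\lambda^2(n+t))$. If $t\le n$, only the low-order term of \eqref{eq:wz} remains. For dense data with $d=n$ and $q,\epsilon^{-1},s_\lambda=n^{o(1)}$, the time drops from $n^{2+o(1)}$ to $n^{1+o(1)}$. The smaller target dimension comes from a routine final truncation.

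The same holds for the Gaussian kernel.

\begin{theorem}\label{thm:gauss}
In the setting of Theorem~\ref{thm:poly}, let instead $K_{ij}=e^{-\|x_i-x_j\|_2^2/2}$, and suppose $\|x_i\|_2^2\le r$ for all $i$, where $r\ge1$. With probability $1-1/\poly(n)$ one can compute $Z$ satisfying \eqref{eq:spectral} with $O(s_\lambda/\epsilon)$ rows by reading
$\tO\big(\frac{r^2}{\epsilon^2}\mu n+\frac r\epsilon\mu t+\frac{rn}{\epsilon\lambda}\big)$
entries of $X$, in time $\tO\big(\poly(r/\epsilon)\cdot(\mu^2n+\mu^2t+\mu n/\lambda)\big)$.
\end{theorem}

Each of the three terms in Theorem~\ref{thm:poly} is necessary.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, $d\ge4$, $0<\epsilon\le10^{-4}$, $\lambda>0$, and $2\le\mu\le\min\{n,\kappa\}$. Suppose a randomized algorithm is given the column norms of an array $X\in\RR^{d\times n}$ and reads at most $Q$ of its entries. Suppose it achieves \eqref{eq:spectral} for the degree-$q$ polynomial kernel with probability at least $0.9$ whenever $s_\lambda(K)\le\mu$ and $\tr(K)/\lambda\le\kappa$. Then, for an absolute constant $c>0$,
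\[
Q\ge c\cdot\min\Big\{nd,\ \frac{\mu n}{\epsilon^2}+\frac{\mu d}{\epsilon}+\frac\kappa\epsilon\Big\}.
\]
\end{theorem}

For arrays and every fixed degree, Theorems~\ref{thm:poly} and~\ref{thm:lower} settle the second part of {\bf (Q)} up to logarithmic factors.

\medskip\noindent{\bf Scope of the improvement:}
If the norms are not given, computing them adds $O(\nnz(X))$ time, with no dependence on $q$, $\epsilon$ or $\log n$. Our algorithm saves nothing once $\kappa/\epsilon\ge nd$. By Theorem~\ref{thm:lower} no algorithm is sublinear there, and one can fall back on the earlier methods. We do not claim that the dependence on $q$ is optimal. We also do not claim that the runtime is optimal, since it exceeds the bound on the reads by a factor $\mu\poly(q/\epsilon)$. Finally, our $Z$ is not a row sample of the feature matrix; the main theorem of \citet{wz20} does not ask for one, although their algorithm produces one.

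\subsection{Prior Work}
The closest results are those of Woodruff and Zandieh. After \eqref{eq:wz}, they obtained the runtimes
\[
\tO\big(\poly(q/\epsilon)s_\lambda^2n+q\nnz(X)\big)\quad\text{and}\quad
\tO\Big(\poly(q/\epsilon)\big(s_\lambda^2+\sqrt{\|K\|/\lambda}\big)n+nd\Big)
\]
\citep{wz22}. To our knowledge these have the best published leading terms. Theorem~\ref{thm:poly} replaces those terms by $\poly(q/\epsilon)(s_\lambda^2t+s_\lambda\kappa)$, in which $n$ and the size of a point are never multiplied together.

Oblivious sketches for the polynomial kernel were analyzed by \citet{anw14}. \citet{ahle20} made their dependence on $q$ polynomial, and \citet{swyz21} gave a sketch that runs in time $\tO(nd+q^2n^2/\epsilon^2)$. Recent work sharpens the analysis of Khatri--Rao and tensor train sketches \citep{bm26,cdf26} and accelerates random Fourier features \citep{msw26}. All of these maps are applied to each data point in full. We use the sketch of \citet{ahle20} in our last step, after the ambient dimension has been reduced.

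Recursive Nystr\"om sampling \citep{mm17} and low-rank approximation of positive semidefinite matrices \citep{mw17} are sublinear in the size of $K$. They are not sublinear in the size of $X$, because an entry of $K$ depends on two whole points. The Nystr\"om method spends about $s_\lambda\nnz(X)$ time on kernel evaluations.

Known column norms have long been used for length-squared sampling \citep{fkv04}. Together with sampled regression, this gives low-rank approximations with additive error $\epsilon\|X\|_F^2$ from few entries; see \citet{ivww19}. To reach \eqref{eq:spectral} this way one reads about $\kappa/\epsilon$ \emph{columns}, which for unit vectors and $\lambda\le1$ is the entire input. The corresponding term in our bound is $\kappa/\epsilon$ \emph{entries}. \citet{ks13} and \citet{ws15} estimate residual norms from partly observed columns, as we do, but they assume incoherence. Quantum-inspired algorithms \citep{tang19,cchlw22} assume a data structure that samples the entries of every data point according to their squares, which our model does not provide. \citet{chw12} train kernel classifiers in sublinear time in a model close to ours, without approximating $K$ spectrally.

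\subsection{Our Techniques}
A Schur product argument reduces degree $q$ to degree one, as long as the approximation in degree one does not lengthen any point. It remains to compress a rescaled data matrix $Y$ with known column norms. We first find a few columns that nearly span the others, and then estimate the coordinates of every column in their span.

For the first step we repeatedly sample columns according to their squared distance from the current span. This is the adaptive sampling of \citet{drvw06}, run on a halving schedule like that of \citet{wz20}. The difficulty is to sample by distance without reading the columns. From a few entries of a column $y$ we compute a prediction $z$ in the span. Since $\|y\|_2$ is known, the distance $\|y-z\|_2$ is determined by $\langle y,z\rangle$. This inner product can be estimated by reading $y$ at positions drawn according to the squared entries of $z$ \citep{chw12,tang19}. The variance of the resulting estimate of $\|y-z\|_2^2$ is proportional to $\|y-z\|_2^2$ itself. Comparing that quantity with a threshold $\theta$ therefore takes about $\|y\|_2^2/\theta$ reads, the square root of what a worst-case variance bound gives. As in precision sampling \citep{ako11}, each column receives its own random threshold. Few thresholds are small, and the total cost is about $\kappa$.

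For the second step, regression on $m$ sampled rows gives a squared Frobenius error of order $\lambda s_\lambda^2/m$. This error may be concentrated in one direction, which would force $m\approx s_\lambda^2$. However, it can be much larger than average in only a minority of the directions. We locate those directions by reading a few more columns in full, keep the estimates in the other half of the space, and recurse on the bad half. This brings the number of reads per point down to about $s_\lambda$.

\section{Preliminaries}\label{sec:prelim}
We write $A_{\alpha,\star}$ for a row of $A$, $\|A\|$ for its operator norm, and ${\bf e}_\alpha$ for a standard basis vector. PSD stands for positive semidefinite. Arithmetic, elementary functions, and uniform or Gaussian draws have unit cost. The SVD of an $a\times b$ matrix costs $O(a^2b)$.

Put $N=ndq(2+\kappa)/\epsilon$ and $L=\lceil C\log N\rceil$ for a large constant $C$. ``With high probability'' means with probability $1-N^{-c}$, where $c$ can be made as large as we like by increasing $C$. Union bounds over $\poly(N)$ such events are left implicit. A cost bound that holds with high probability is enforced by aborting when it is exceeded.

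The entrywise product is $A\circ B$ and the entrywise power is $A^{\circ\ell}$, with $A^{\circ0}$ the all-ones matrix. By the Schur product theorem, $A\preceq B$ and $M\succeq0$ imply $A\circ M\preceq B\circ M$. For PSD matrices $A,B$ and $0<c\le1$, comparing eigenvalues gives
\begin{equation}\label{eq:sd}
s_\lambda(A)\le s_\lambda(A+B)\le s_\lambda(A)+\tr(B)/\lambda,\qquad s_{c\lambda}(A)\le s_\lambda(A)/c .
\end{equation}
We write $A\approx_\eta B$ if $e^{-\eta}(B+\lambda I)\preceq A+\lambda I\preceq e^{\eta}(B+\lambda I)$. These errors add under composition, and $Z^\top Z\approx_{\epsilon/2}K$ implies \eqref{eq:spectral}. The concentration bounds we use are collected in Appendix~\ref{app:conc}.

\section{Algorithm and Analysis}
Let $Y\in\RR^{d\times n}$ have non-zero columns $y_1,\dots,y_n$ and be accessible as in Section~\ref{sec:def}. Put $G=Y^\top Y$. Throughout, $\gamma>0$ is an error level with $\|Y\|_F^2/\gamma\le\poly(N)$.

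A \emph{landmark set} is a set $S$ of $k\le n$ linearly independent columns of $Y$ that have been read in full. Let $U\in\RR^{d\times k}$ be an orthonormal basis of their span. The coordinates and residuals of the columns are
\[
h_i=U^\top y_i,\qquad r_i=y_i-Uh_i .
\]
They form matrices $H$ and $R$ with $G=H^\top H+R^\top R$. We can write $U=Y_{\star,S}\Theta$, where $\Theta\in\RR^{k\times k}$ comes from a Cholesky factorization of the Gram matrix of the landmarks. Since $\nnz(Y_{\star,S})\le kt$, the at most $kt$ non-zero rows of $U$ can be computed in time $\tO(k^2t+k^3)$. The same holds for $UV=Y_{\star,S}(\Theta V)$ whenever $V$ has at most $k$ columns.

\begin{definition}[Residual Sample]\label{def:sample}
A \emph{$\gamma$-residual sample} for $S$ is a random set $T\subseteq[n]$ that contains each $i$ independently with probability $\pi_i=\min\{1,L\|r_i\|_2^2/\gamma\}$.
\end{definition}

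Such a sample controls any family of vectors whose lengths are dominated by the residuals.

\begin{lemma}\label{lem:sample}
Let $w_1,\dots,w_n$ be fixed vectors of dimension at most $d$ with $\|w_i\|_2^2\le\beta\|r_i\|_2^2$, where $\beta>0$. Let $T$ be a $\gamma$-residual sample and $M=\sum_{i\in T}w_iw_i^\top/\pi_i$. With high probability,
\[
\sum_{i=1}^nw_iw_i^\top\preceq2M+\beta\gamma I,\qquad
\tr M\le\beta\big(2\|R\|_F^2+\gamma\big),\qquad
|T|\le2L\|R\|_F^2/\gamma+L .
\]
\end{lemma}

Algorithm~\ref{alg:outer} selects the landmarks. It calls a primitive \textsc{ResidualSampler}, which we construct in Section~\ref{sec:sampler}.

\begin{algorithm}[ht]
\caption{\textsc{Recursive Landmark Selection}}\label{alg:outer}
{\bf input}: access to $Y$, $\gamma>0$\qquad {\bf output}: landmark set $S$
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$ and $J\gets\max\{0,\lceil\log_2(\|Y\|_F^2/\gamma)\rceil\}$
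\FOR{$j=1$ to $J$}
\STATE $T\gets\textsc{ResidualSampler}(S,2^{J-j}\gamma)$
\STATE $S\gets$ a maximal linearly independent subset of $S\cup T$
\ENDFOR
\STATE {\bf return} $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Let $\sigma\ge\max\{1,s_\gamma(G)\}$, and suppose that each call \textsc{ResidualSampler}$(S,\gamma')$ returns a $\gamma'$-residual sample for $S$. With high probability, every call in Algorithm~\ref{alg:outer} has $\|R\|_F^2\le4\sigma\gamma'$ and $|S\cup T|=\tO(\sigma)$, and the output satisfies
\begin{equation}\label{eq:landmarks}
k=\tO(\sigma),\qquad\|R\|^2\le\gamma,\qquad\|R\|_F^2\le2\sigma\gamma .
\end{equation}
\end{lemma}

Lemmas~\ref{lem:sample} and~\ref{lem:outer} are proved in Appendix~\ref{app:outer}.

\subsection{Residual Sampling for the Polynomial Kernel}
For the polynomial kernel we will take $y_i=\|x_i\|_2^{q-1}x_i$. We implement the sampler, use it to estimate $H$, and then pass from $G$ to $K$.

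\subsubsection{\textsc{ResidualSampler} from Known Norms}\label{sec:sampler}
We need two tools, both proved in Appendix~\ref{app:tools}. The first is a form of leverage score regression \citep{dmm08}.

\begin{lemma}\label{lem:regress}
Fix a landmark set of size $k$. The following can be done with high probability.
\begin{enumerate}
\item[(i)] With $\tO(nk)$ reads and $\tO(k^2(n+t))$ time, compute $a_1,\dots,a_n\in\RR^k$ such that $\|a_i\|_2\le\|y_i\|_2$ and $\|r_i\|_2^2\le\|y_i-Ua_i\|_2^2\le2\|r_i\|_2^2$ for all $i$.
\item[(ii)] Let $V\in\RR^{k\times k'}$ have orthonormal columns and let $m\ge k$ be an integer. With $\tO(nm)$ reads and $\tO(nmk+k^2t)$ time, compute $g_1,\dots,g_n\in\RR^{k'}$ such that $\|g_i-V^\top h_i\|_2^2\le\frac{k'}m\|r_i\|_2^2$ for all $i$.
\end{enumerate}
\end{lemma}

The second samples a coordinate of $Ua$ without forming this vector. It combines a search tree over the rows, as in \citet{bmm23}, with sketched norms, as in \citet{wz20}.

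\begin{lemma}\label{lem:tree}
Fix $a_1,\dots,a_n\in\RR^k$ and let $z_i=Ua_i$. After $\tO(k^2t)$ preprocessing time, the following holds with high probability. For every $i$ with $z_i\ne0$ there is a distribution $p$ on $[d]$ with $p_\alpha\ge z_{i,\alpha}^2/(2\|z_i\|_2^2)$, from which we can draw an index $\alpha$ and compute $p_\alpha$ in time $\tO(k)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{ResidualSampler}}\label{alg:sampler}
{\bf input}: landmark set $S$, $\gamma>0$\qquad {\bf output}: $T\subseteq[n]$, with $y_i,h_i,\pi_i$ for $i\in T$
\begin{algorithmic}[1]
\STATE Compute $a_1,\dots,a_n$ by Lemma~\ref{lem:regress}(i) and build the sampler of Lemma~\ref{lem:tree}
\STATE $T\gets\emptyset$
\FOR{$i=1$ to $n$}
\STATE Draw $\xi_i$ uniformly from $(0,1]$; set $\theta_i\gets\xi_i\gamma/L$ and $m_i\gets\lceil320\|y_i\|_2^2/\theta_i\rceil$
\IF{$m_i\le t$}
\STATE Let $\widehat\nu_i$ be the median of $L$ averages, each over $m_i$ independent copies of
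\[
\Psi_i=\|y_i\|_2^2-\|a_i\|_2^2-2z_{i,\alpha}(y_{i,\alpha}-z_{i,\alpha})/p_\alpha ,
\]
where $\alpha$ is drawn by Lemma~\ref{lem:tree} for $z_i=Ua_i$ (if $z_i=0$, use $\Psi_i=\|y_i\|_2^2$)
\ENDIF
\IF{$m_i>t$ or $\widehat\nu_i\ge\theta_i/2$}
\STATE Read $y_i$ in full; compute $h_i$, $\|r_i\|_2^2=\|y_i\|_2^2-\|h_i\|_2^2$, and $\pi_i$
\STATE If $\|r_i\|_2^2\ge\theta_i$, add $i$ to $T$
\ENDIF
\ENDFOR
\STATE {\bf return} $T$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Overview of Algorithm~\ref{alg:sampler}:}
The set $T^*=\{i:\|r_i\|_2^2\ge\theta_i\}$ is exactly a $\gamma$-residual sample, and the algorithm tries to identify it. Each column takes a screening test whose cost is inversely proportional to its threshold. A column is read in full if it passes the test, or if the test would cost more than reading it.

\begin{lemma}\label{lem:sampler}
Let $\sigma\ge1$ and suppose that $k=\tO(\sigma)$ and $\|R\|_F^2\le4\sigma\gamma$. With high probability, Algorithm~\ref{alg:sampler} returns $T^*$, reads $\tO(\sigma(n+t)+\|Y\|_F^2/\gamma)$ entries, and takes time $\tO(\sigma^2(n+t)+\sigma\|Y\|_F^2/\gamma)$.
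\end{lemma}

\begin{proof}
Condition on the outcome of line~1 and assume that it satisfies Lemmas~\ref{lem:regress} and~\ref{lem:tree}. The thresholds are independent of this outcome. Let $\nu_i=\|y_i-z_i\|_2^2$, so that $\|r_i\|_2^2\le\nu_i\le2\|r_i\|_2^2$. Since $p_\alpha>0$ whenever $z_{i,\alpha}\ne0$,
\[
\EE\Psi_i=\|y_i\|_2^2-\|z_i\|_2^2-2\langle z_i,y_i-z_i\rangle=\nu_i ,
\]
and
\[
\operatorname{Var}\Psi_i\le4\sum_{\alpha:\,p_\alpha>0}\frac{z_{i,\alpha}^2(y_{i,\alpha}-z_{i,\alpha})^2}{p_\alpha}\le8\|z_i\|_2^2\nu_i\le8\|y_i\|_2^2\nu_i .
\]
Given $\theta_i$, an average of $m_i$ copies has variance at most $\theta_i\nu_i/40\le(\nu_i+\theta_i)^2/160$. By Chebyshev's inequality it is within $(\nu_i+\theta_i)/4$ of $\nu_i$ with probability at least $0.9$. Hence, with high probability, every tested column has
\[
\tfrac34\nu_i-\tfrac14\theta_i\le\widehat\nu_i\le\tfrac54\nu_i+\tfrac14\theta_i .
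\]
If a tested column lies in $T^*$, then $\nu_i\ge\theta_i$, so $\widehat\nu_i\ge\theta_i/2$. Thus every member of $T^*$ is read in full. The final comparison is exact, so the output is $T^*$.

\paragraph{Runtime:}
If $\widehat\nu_i\ge\theta_i/2$, then $\nu_i\ge\theta_i/5$ and so $\|r_i\|_2^2\ge\theta_i/10$. The events $\{\|r_i\|_2^2\ge\theta_i/10\}$ are independent, and their probabilities sum to at most $10L\|R\|_F^2/\gamma\le40L\sigma$. By Lemma~\ref{lem:chernoff}, only $O(L\sigma)$ columns pass the test. Reading them costs $\tO(\sigma t)$.

Apart from this and line~1, column $i$ costs at most $L\min\{m_i,t\}$ reads. With $c_i=320L\|y_i\|_2^2/\gamma$,
\[
\EE\min\{m_i,t\}\le1+\int_0^1\min\{c_i/\xi,t\}\,d\xi\le2+c_i(1+\ln t).
\]
Indeed, the integral is at most $c_i$ if $c_i\ge t$. Otherwise it equals $c_i+c_i\ln(t/c_i)$, and $c_i\ln(1/c_i)\le1$. The variables $\min\{m_i,t\}$ are independent and at most $t$. By Lemma~\ref{lem:chernoff} their sum is $\tO(n+t+\|Y\|_F^2/\gamma)$ with high probability.

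Each read in the loop is accompanied by $\tO(k+1)$ work, either to draw $\alpha$ and evaluate $z_{i,\alpha}=U_{\alpha,\star}a_i$, or to update $U^\top y_i$. Adding the cost of line~1 gives both bounds.
\end{proof}

\subsubsection{Estimating the Coordinates by Subspace Halving}
Algorithm~\ref{alg:halving} estimates $H$ in operator norm. Its matrix $V$ spans the directions that are still unsettled. Every round settles at least half of them.

\begin{algorithm}[ht]
\caption{\textsc{Subspace Halving}}\label{alg:halving}
{\bf input}: access to $Y$, $\gamma>0$, $\delta\in(0,1)$, $\sigma\ge\max\{1,s_\gamma(G)\}$\qquad {\bf output}: $\widehat Y\in\RR^{k\times n}$
\begin{algorithmic}[1]
\STATE Compute $S$ by Algorithm~\ref{alg:outer}; set $k\gets|S|$ and $m\gets\lceil(20\sigma+2k)\log_2(2k+2)/\delta\rceil$
\STATE $V\gets I_k$, $k'\gets k$, and $\widehat h_i\gets0\in\RR^k$ for all $i$
\WHILE{$k'\ge1$}
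\STATE Compute $g_1,\dots,g_n$ by Lemma~\ref{lem:regress}(ii) for $V$ and $m$
\STATE $T\gets\textsc{ResidualSampler}(S,\gamma)$, with fresh randomness
\STATE $M\gets\sum_{i\in T}w_iw_i^\top/\pi_i$, where $w_i=g_i-V^\top h_i$
\STATE Let $[A,B]$ be an orthonormal eigenbasis of $M$, where $A$ belongs to the $\lfloor k'/2\rfloor$ largest eigenvalues
\STATE $\widehat h_i\gets\widehat h_i+VBB^\top g_i$ for all $i$
\STATE $V\gets VA$ and $k'\gets\lfloor k'/2\rfloor$
\ENDWHILE
\STATE {\bf return} $\widehat Y=\widehat H/\sqrt{1+\delta}$, where $\widehat H=[\widehat h_1,\dots,\widehat h_n]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:linear}
With high probability, Algorithm~\ref{alg:halving} returns a matrix with $\tO(\sigma)$ rows whose Gram matrix $\widehat G=\widehat Y^\top\widehat Y$ satisfies:
\begin{enumerate}
\item[(a)] $\widehat G\preceq G+F$ for a PSD matrix $F$ with $\|F\|\le\gamma$ and $\tr F\le2\sigma\gamma$;
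\item[(b)] $G\preceq(1+\delta)^2(\widehat G+2\gamma I)$;
\item[(c)] $\widehat G_{ii}\le G_{ii}$ for all $i$.
\end{enumerate}
It reads $\tO(\sigma n/\delta+\sigma t+\|Y\|_F^2/\gamma)$ entries and takes time $\tO(\sigma^2n/\delta+\sigma^2t+\sigma\|Y\|_F^2/\gamma)$.
\end{lemma}

\begin{proof}
Applying Lemmas~\ref{lem:outer} and~\ref{lem:sampler} one call at a time, we may assume that every call returns its ideal sample $T^*$ and that \eqref{eq:landmarks} holds.

Consider round $j$ of the loop, and write $V_j,B_j,k_j$ for the values of $V,B,k'$ in line~8. Let $W_j$ have the columns $w_i=g_i-V_j^\top h_i$ for all $i\in[n]$. These vectors are fixed before $T$ is drawn, and $\|w_i\|_2^2\le(k_j/m)\|r_i\|_2^2$. Lemma~\ref{lem:sample} with $\beta=k_j/m$ gives
\[
W_jW_j^\top\preceq2M+\frac{k_j\gamma}mI,\qquad\tr M\le\frac{5k_j\sigma\gamma}m .
\]
Every eigenvalue of $M$ that belongs to $B_j$ is at most $\tr M/(\lfloor k_j/2\rfloor+1)\le10\sigma\gamma/m$. Therefore
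\[
\|B_j^\top W_j\|^2\le(20\sigma+k)\gamma/m .
\]
The columns of the matrices $V_jB_j$, over all rounds, form an orthonormal basis of $\RR^k$. It follows that
\[
E:=\widehat H-H=\sum_jV_jB_jB_j^\top W_j ,
\]
and that the summands have mutually orthogonal ranges. There are at most $\log_2(2k+2)$ rounds, and $\sum_jk_j\le2k$. By the choice of $m$,
\begin{equation}\label{eq:E}
\|E\|^2\le\sum_j\|B_j^\top W_j\|^2\le\delta\gamma,\qquad
\|\widehat h_i-h_i\|_2^2\le\sum_j\frac{k_j}m\|r_i\|_2^2\le\delta\|r_i\|_2^2 .
\end{equation}
Let $F=E^\top E/\delta$. By \eqref{eq:E}, $\|F\|\le\gamma$ and $\tr F\le\|R\|_F^2\le2\sigma\gamma$. The inequality $\|u+v\|_2^2\le(1+\delta)(\|u\|_2^2+\|v\|_2^2/\delta)$ yields
\begin{gather*}
\widehat H^\top\widehat H\preceq(1+\delta)(H^\top H+F),\qquad
H^\top H\preceq(1+\delta)(\widehat H^\top\widehat H+F),\\
\|\widehat h_i\|_2^2\le(1+\delta)\big(\|h_i\|_2^2+\|r_i\|_2^2\big)=(1+\delta)G_{ii}.
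\end{gather*}
Since $H^\top H\preceq G\preceq H^\top H+\gamma I$, these give (a), (b) and (c).

\paragraph{Runtime:}
There are $\tO(1)$ calls to \textsc{ResidualSampler}, all at levels at least $\gamma$. There are $\tO(1)$ applications of Lemma~\ref{lem:regress}(ii), with $m=\tO(\sigma/\delta)$. All remaining work, including the updates of the landmark basis, takes time $\tO(\sigma^2(n+t))$.
\end{proof}

\subsubsection{From Degree One to Degree $q$}
We treat all of our kernels at once. Let $\bar X$ have the columns $\bar x_i=x_i/\|x_i\|_2$, let $\Gamma=\bar X^\top\bar X$, and consider
\begin{equation}\label{eq:zonal}
K=\sum_{\ell=1}^qD_\ell\,\Gamma^{\circ\ell}D_\ell ,
\end{equation}
where the $D_\ell$ are known non-negative diagonal matrices. The polynomial kernel has $(D_q)_{ii}=\|x_i\|_2^q$ and $D_\ell=0$ for $\ell<q$. Put $D=(\sum_\ell D_\ell^2)^{1/2}$. A point with $D_{ii}=0$ contributes a zero row and column to $K$. We set such points aside, so $D$ is invertible. Define
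\[
Y=\bar XD,\qquad\text{so that}\qquad G=D\Gamma D,\qquad\|Y\|_F^2=\tr K .
\]
The column norms of $Y$ are known, and each entry of $Y$ is a known multiple of an entry of $X$.

\begin{lemma}\label{lem:transfer}
We have $s_\lambda(G)\le s_\lambda(K)$. Moreover, let $\mu\ge s_\lambda(K)$, and suppose that a PSD matrix $\widehat G$ satisfies (a)--(c) of Lemma~\ref{lem:linear} with $\gamma=\delta\lambda$ and $\sigma=\mu/\delta$. Put $\widehat\Gamma=D^{-1}\widehat GD^{-1}$ and $\widehat K=\sum_{\ell=1}^qD_\ell\widehat\Gamma^{\circ\ell}D_\ell$. Then
\[
\widehat K\approx_{4q\delta}K\qquad\text{and}\qquad s_\lambda(\widehat K)\le3q\mu .
\]
\end{lemma}

\begin{proof}
Let $P_\ell=D_\ell D^{-1}$, so that $\sum_\ell P_\ell^2=I$. Then $K=G\circ M$, where $M=\sum_\ell P_\ell\Gamma^{\circ(\ell-1)}P_\ell$ is PSD with unit diagonal. The first claim follows from the majorization argument of \citet{bs85}, which we recall. Let $(u_a)$ and $(v_b)$ be orthonormal eigenbases of $G$ and $K$. Then
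\[
\lambda_b(K)=\sum_ac_{ba}\lambda_a(G),\qquad c_{ba}=(u_a\circ v_b)^\top M(u_a\circ v_b)\ge0 .
\]
The matrix $(c_{ba})$ is doubly stochastic because $I\circ M=I$. Jensen's inequality for the concave function $x/(x+\lambda)$ gives $s_\lambda(K)\ge s_\lambda(G)$.

By (c), the diagonal entries of $\widehat\Gamma$ are at most one. Factoring differences of powers entrywise gives
\[
\widehat K-K=(\widehat G-G)\circ M',\qquad
M'=\sum_{\ell=1}^qP_\ell\Big(\sum_{a=0}^{\ell-1}\widehat\Gamma^{\circ a}\circ\Gamma^{\circ(\ell-1-a)}\Big)P_\ell .
\]
The matrix $M'$ is PSD, and its diagonal entries are at most $q$. By (a), $\widehat K\preceq K+F\circ M'$. Here $0\preceq F\circ M'\preceq\gamma I\circ M'\preceq q\delta\lambda I$, and $\tr(F\circ M')\le q\tr F\le2q\mu\lambda$. Hence $\widehat K+\lambda I\preceq e^{q\delta}(K+\lambda I)$, and \eqref{eq:sd} gives $s_\lambda(\widehat K)\le3q\mu$.

For the other direction, let $c=(1+\delta)^2$ and $\Lambda=2\gamma D^{-2}$. We claim that
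\[
\Gamma^{\circ\ell}\preceq c^\ell\big(\widehat\Gamma^{\circ\ell}+\ell\Lambda\big).
\]
The case $\ell=1$ is (b). Since $\Lambda$ is diagonal, $\Gamma\circ\Lambda=\Lambda$ and $\widehat\Gamma^{\circ\ell}\circ\Lambda\preceq\Lambda$. Thus the claim for $\ell$ implies
\[
\Gamma^{\circ(\ell+1)}\preceq c^\ell\big(\Gamma\circ\widehat\Gamma^{\circ\ell}+\ell\Lambda\big)
\preceq c^\ell\big(c(\widehat\Gamma+\Lambda)\circ\widehat\Gamma^{\circ\ell}+\ell\Lambda\big)
\preceq c^{\ell+1}\big(\widehat\Gamma^{\circ(\ell+1)}+(\ell+1)\Lambda\big).
\]
Multiplying the claim by $D_\ell$ on both sides and summing gives $K\preceq c^q(\widehat K+2q\delta\lambda I)$. Therefore $K+\lambda I\preceq c^q(1+2q\delta)(\widehat K+\lambda I)\preceq e^{4q\delta}(\widehat K+\lambda I)$.
\end{proof}

The matrix $\widehat K$ is a sum of polynomial kernel matrices of explicit points in dimension $\tO(\mu/\delta)$. It can be sketched without further access to $X$. Appendix~\ref{app:main} carries this out and proves Theorem~\ref{thm:poly}.

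\subsection{Residual Sampling for the Gaussian Kernel}\label{sec:gauss}
Expanding $e^{\langle x_i,x_j\rangle}$, as in \citet{ahle20} and \citet{wz20}, writes the Gaussian kernel matrix as
\[
K=\sum_{\ell\ge0}D_\ell\Gamma^{\circ\ell}D_\ell,\qquad(D_\ell)_{ii}=e^{-\|x_i\|_2^2/2}\,\|x_i\|_2^\ell/\sqrt{\ell!}\,.
\]
The weights depend only on the norms, so they are known. The term $\ell=0$ is a known matrix of rank one. The terms of degree above $O(r+\log(2+n/(\epsilon\lambda)))$ are negligible, and the rest have the form \eqref{eq:zonal}. Theorem~\ref{thm:gauss} is proved in Appendix~\ref{app:main}.

\subsection{Generalization to Dot-Product Kernels}
Let $K_{ij}=\sum_{\ell\ge0}c_\ell\langle x_i,x_j\rangle^\ell$ with known coefficients $c_\ell\ge0$. The same expansion holds with $(D_\ell)_{ii}=\sqrt{c_\ell}\,\|x_i\|_2^\ell$. Choose any $q\ge1$ such that
\[
\sum_{i=1}^n\sum_{\ell>q}c_\ell\|x_i\|_2^{2\ell}\le\epsilon\lambda/4 .
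\]
The proof of Theorem~\ref{thm:gauss} then gives all the bounds of Theorem~\ref{thm:poly} for this kernel and this $q$. In particular, they hold for the inhomogeneous kernel $(1+\langle x,y\rangle)^q$.

\section{Lower Bound}
We now prove Theorem~\ref{thm:lower}. By rescaling the data we may take $\lambda=1$. We describe a point by its direction $\bar x_i$ and its \emph{weight} $K_{ii}$. Within each construction the weights are fixed, so the norms reveal nothing. It suffices to prove $Q=\Omega(\min\{nd,a\})$ separately for each of the three terms $a$.

Suppose that one matrix $Z$ satisfies \eqref{eq:spectral} for both $K$ and $K'$, and put $\Sigma=K+K'+2I$. Then $-\epsilon\Sigma\preceq K-K'\preceq\epsilon\Sigma$, so
\begin{equation}\label{eq:two}
|v^\top(K-K')w|\le\epsilon\sqrt{v^\top\Sigma v}\,\sqrt{w^\top\Sigma w}\qquad\text{for all }v,w .
\end{equation}
Taking $v=w={\bf e}_i-{\bf e}_j$ gives the following consequence:
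\begin{equation}\label{eq:pair}
\text{if one of $v^\top Kv$ and $v^\top K'v$ is zero, then the other is at most $8\epsilon$.}
\end{equation}

\paragraph{The term $\mu n/\epsilon^2$.}
We use random sign vectors and one anchor point, in the spirit of the majority instances of \citet{ivww19}. Set
\[
B=10^7,\qquad n'=n-1,\qquad d_0=\min\big\{d-1,\lfloor\mu/(2B\epsilon^2)\rfloor\big\},\qquad s_0=B\epsilon^2d_0 .
\]
Then $d_0\ge1$, $B\epsilon^2\le1$, and $s_0\le\mu/2\le n'$. For $\omega\in\{\pm1\}^{d_0}$ define the unit vector
\[
\bar x(\omega)=\Big(\sqrt{1-\tfrac1{2q}},\ \frac{\omega}{\sqrt{2qd_0}},\ 0,\dots,0\Big),
\]
and let $\phi(\omega)=\bar x(\omega)^{\otimes q}$. We have
\[
\langle\phi(\omega),\phi(\omega')\rangle=f\big(\langle\omega,\omega'\rangle/d_0\big),\qquad f(z)=\Big(1-\frac{1-z}{2q}\Big)^q ,
\]
and $1/6\le f'\le1/2$ on $[-1,1]$. Point $n$ has direction $\bar x({\bf1})$ and weight $1$. Each point $i\le n'$ has direction $\bar x(\omega_i)$ and weight $s_0/n'$, with the $\omega_i$ independent and uniform. Thus $s_\lambda\le\tr K=1+s_0\le\mu\le\kappa$.

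Suppose $Q\le n'd_0/2$. Run the algorithm, and then redraw all unread signs to obtain vectors $\omega_i'$ with kernel matrix $K'$. The new input has the same joint distribution with the algorithm's coins as the old one, and it produces the same output. Hence \eqref{eq:two} holds with probability at least $0.8$.

Now condition on the coins and on the answers received. Let $J_i$ be the set of unread positions of $\omega_i$. Define $w_n=0$ and $w_i=\langle{\bf1},\omega_i-\omega_i'\rangle/\sqrt{d_0}$ for $i\le n'$. The $w_i$ are independent sums of random signs, with $\EE w_i^2=2|J_i|/d_0$ and $\EE w_i^4\le3(\EE w_i^2)^2$. So $n'\le\EE\|w\|_2^2\le2n'$ and $\EE\|w\|_2^4\le3(\EE\|w\|_2^2)^2$. By the Paley--Zygmund inequality, $\|w\|_2^2\ge n'/10$ with probability at least $0.27$. In that case $f'\ge1/6$ gives
\begin{equation}\label{eq:signal}
{\bf e}_n^\top(K-K')w\ge\frac16\sqrt{\frac{s_0}{n'd_0}}\,\|w\|_2^2\ge\frac{\epsilon\sqrt{Bn'}}{60}.
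\end{equation}

Next we bound $w^\top\Sigma w$. Fix $i\le n'$, and put
\[
g=\frac1{\sqrt{d_0}}\sum_{\alpha\in J_i}\omega_{i,\alpha},\quad
g'=\frac1{\sqrt{d_0}}\sum_{\alpha\in J_i}\omega'_{i,\alpha},\quad
\zeta=\frac1{d_0}\sum_{\alpha\in J_i}\omega_{i,\alpha}\omega'_{i,\alpha},\quad
z_0=1-\frac{|J_i|}{d_0}.
\]
Then $w_i=g-g'$, and $\EE[w_i\phi(\omega_i)]=\EE[g\phi(\omega_i)]$. Conditioned on $\omega_i\circ\omega_i'$, the mean of $gg'$ is $\zeta$. Since $\omega_i'$ is an independent copy of $\omega_i$ and $\EE\zeta=0$,
\[
\big\|\EE[w_i\phi(\omega_i)]\big\|_2^2=\EE\big[gg'f(z_0+\zeta)\big]
=\EE\big[\zeta\big(f(z_0+\zeta)-f(z_0)\big)\big]\le\tfrac12\EE\zeta^2\le\frac1{2d_0}.
\]
By independence across $i$,
\[
\EE\,w^\top Kw=\frac{s_0}{n'}\,\EE\Big\|\sum_{i\le n'}w_i\phi(\omega_i)\Big\|_2^2
\le\frac{s_0}{n'}\Big(\frac{n'^2}{2d_0}+2n'\Big)\le\frac52n' .
\]
The same bound holds for $K'$, so $\EE\,w^\top\Sigma w\le9n'$. By Markov's inequality, $w^\top\Sigma w\le180n'$ with probability at least $0.95$.

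This event, \eqref{eq:signal} and \eqref{eq:two} hold together with probability at least $0.27-0.05-0.2>0$. As ${\bf e}_n^\top\Sigma{\bf e}_n=4$, they imply $\sqrt B\le120\sqrt{180}$, which is false. Hence $Q>n'd_0/2=\Omega(\min\{nd,\mu n/\epsilon^2\})$.

\paragraph{The term $\mu d/\epsilon$.}
Let $p=\lfloor\min\{n/2,\mu/(12\epsilon)\}\rfloor\ge1$. Take $p$ pairs of points of weight $6\epsilon$, and let all other points be zero. Then $s_\lambda\le\tr K\le\mu\le\kappa$. Pair $j$ has directions ${\bf e}_{\alpha_j}$ and ${\bf e}_{\beta_j}$, where all indices are independent and uniform in $[d]$. Call this input $X$.

Some pair $j$ receives at most $Q/p$ reads in expectation, and so at most $10Q/p$ reads with probability at least $0.9$. Let $X'$ be obtained by replacing $\beta_j$ with $\alpha_j$. If $\alpha_j\ne\beta_j$, the two quadratic forms in \eqref{eq:pair} for this pair are $12\epsilon$ and $0$. No output is then correct for both inputs.

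Suppose $Q\le pd/100$. Consider the run, with the same coins, in which every read in pair $j$ is answered by zero. This run is independent of $(\alpha_j,\beta_j)$. Its first $\lfloor10Q/p\rfloor$ reads in the pair therefore meet row $\alpha_j$ or row $\beta_j$ with probability at most $20Q/(pd)\le0.2$. If they do not, and the run on $X$ makes at most $10Q/p$ reads in the pair, then the runs on $X$ and $X'$ coincide. So with probability at least $1-0.1-0.2-1/d-0.2>0$, we have $\alpha_j\ne\beta_j$ and one output is correct for both inputs. This contradiction gives $Q=\Omega(\min\{nd,\mu d/\epsilon\})$.

\paragraph{The term $\kappa/\epsilon$.}
We may assume $\kappa/\epsilon\ge12n$, because the first construction already gives $Q=\Omega(n)$. Let $b=\lceil3\epsilon nd/\kappa\rceil$, so that $b\le d/4+1\le d/2$. In the input $X$, every point has direction ${\bf1}/\sqrt d$ and weight $\kappa/n$. Mark $\lfloor d/b\rfloor$ disjoint blocks of $b$ entries in each column. Let $X'$ be obtained by negating one block, say in column $i$. Both kernel matrices have trace $\kappa$ and rank at most $2\le\mu$. For $v={\bf e}_i-{\bf e}_j$ with $j\ne i$, we have $v^\top Kv=0$ and
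\[
v^\top K'v=\frac{2\kappa}n\Big(1-\big(1-\tfrac{2b}d\big)^q\Big)\ge\frac{4\kappa b}{nd}\ge12\epsilon .
\]
By \eqref{eq:pair}, no output is correct for both inputs. The run on $X$ must therefore touch each block with probability at least $0.8$. Hence $Q\ge0.8\,n\lfloor d/b\rfloor=\Omega(\min\{nd,\kappa/\epsilon\})$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\appendix

\section{Concentration Inequalities}\label{app:conc}
We use the following form of the matrix Chernoff bound, including its scalar case.

\begin{lemma}\label{lem:chernoff}
Let $A_1,A_2,\dots$ be finitely many independent random PSD matrices of dimension at most $N$, with $\|A_i\|\le b/L$ for some $b>0$. Let $A=\sum_iA_i$. With high probability,
\[
\EE A\preceq2A+bI\qquad\text{and}\qquad A\preceq2\,\EE A+bI .
\]
\end{lemma}

\begin{proof}
Theorem~1.1 of \citet{tropp12} implies the following. If independent PSD matrices of dimension at most $N$ have norm at most $1/L$, and their sum has mean $I$, then all eigenvalues of the sum lie in $[1/2,2]$ except with probability $2Ne^{-L/8}$. Append $L$ deterministic summands $(b/L)I$ to the $A_i$, and multiply every summand on both sides by $(\EE A+bI)^{-1/2}$. The cited bound gives $\frac12(\EE A+bI)\preceq A+bI\preceq2(\EE A+bI)$.
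\end{proof}

We also use the median trick for vectors; see, e.g., \citet{hs16}. Suppose that each of $L$ independent estimates is within distance $\rho$ of a target with probability at least $0.9$. By Hoeffding's inequality, with high probability more than half of them are. For scalars, the median is then within $\rho$ of the target. For vectors, select the estimate that is the center of the smallest ball containing more than half of the estimates. This ball has radius at most $2\rho$ and contains an accurate estimate, so its center is within $3\rho$ of the target. The selection does not require knowing $\rho$.

\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:outer}}\label{app:outer}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
An index with $\pi_i=0$ has $w_i=0$. An index with $\pi_i=1$ contributes the same deterministic term to $M$ and to $\EE M=\sum_iw_iw_i^\top$. Every other index has $\|w_i\|_2^2/\pi_i\le\beta\gamma/L$. Applying Lemma~\ref{lem:chernoff} with $b=\beta\gamma$ to these summands, and then to their traces, gives the first two claims. The third is Lemma~\ref{lem:chernoff} with $b=L$ for the indicators of $i\in T$.
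\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Suppose that $\|R\|^2\le\gamma'$ for some $\gamma'\ge\gamma$. Since also $R^\top R\preceq G$, and $\min\{a,b\}\le2ab/(a+b)$,
\begin{equation}\label{eq:frob}
\|R\|_F^2\le\sum_{a=1}^n\min\{\lambda_a(G),\gamma'\}\le2\gamma's_{\gamma'}(G)\le2\sigma\gamma' .
\end{equation}
Let $\gamma_j=2^{J-j}\gamma$. We show by induction that $\|R\|^2\le\gamma_j$ after round $j$. For $j=0$ we have $R=Y$ and $\|Y\|_F^2\le\gamma_0$.

At the start of round $j$, \eqref{eq:frob} gives $\|R\|_F^2\le2\sigma\gamma_{j-1}=4\sigma\gamma_j$. Lemma~\ref{lem:sample} with $w_i=r_i$ then gives $|T|\le9L\sigma$ and
\[
RR^\top\preceq2\sum_{i\in T}r_ir_i^\top/\pi_i+\gamma_jI .
\]
Let $P$ project onto the orthogonal complement of the enlarged span. The new residual matrix is $PR$, and $Pr_i=0$ for $i\in T$. Hence $\|PR\|^2\le\gamma_j$, which completes the induction. There are $J=\tO(1)$ rounds, so $\tO(\sigma)$ columns are selected in total. The last bound in \eqref{eq:landmarks} is \eqref{eq:frob} with $\gamma'=\gamma$.
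\end{proof}

\section{Proofs of Lemmas~\ref{lem:regress} and~\ref{lem:tree}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:regress}]
We may assume $k\ge1$. Let $W\in\RR^{d\times k'}$ have orthonormal columns. An \emph{$m$-row sampler} for $W$ is a matrix $\Pi$ with $m$ independent rows, each equal to ${\bf e}_\alpha^\top/\sqrt{mp_\alpha}$ with probability $p_\alpha=\|W_{\alpha,\star}\|_2^2/k'$. For a fixed $v$, the vector $W^\top\Pi^\top\Pi v$ is an average of $m$ independent vectors with mean $W^\top v$. Therefore
\begin{equation}\label{eq:amm}
\EE\|W^\top\Pi^\top\Pi v-W^\top v\|_2^2\le\frac1m\sum_{\alpha:\,p_\alpha>0}\frac{\|W_{\alpha,\star}\|_2^2v_\alpha^2}{p_\alpha}\le\frac{k'}m\|v\|_2^2 .
\end{equation}

(i) Let $\Pi$ be a $4kL$-row sampler for $U$. The matrix $U^\top\Pi^\top\Pi U$ has mean $I$ and is a sum of independent PSD terms of norm $1/(4L)$. By Lemma~\ref{lem:chernoff} it is at least $\frac38I$ with high probability. In that case
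\[
\|(\Pi U)^+\Pi y_i-h_i\|_2\le\tfrac83\|U^\top\Pi^\top\Pi r_i\|_2 .
\]
Since $U^\top r_i=0$, \eqref{eq:amm} and Markov's inequality show that the right side exceeds $\|r_i\|_2/3$ with probability at most $16/L$. So each estimate is within $\|r_i\|_2/3$ of $h_i$ with probability at least $0.9$. Repeating with $L$ independent samplers and using the median trick gives estimates within $\|r_i\|_2$ of $h_i$ for all $i$. Let $a_i$ be the projection of this estimate onto the ball of radius $\|y_i\|_2$ about the origin. The ball contains $h_i$, so the error does not grow. The claim follows from $\|y_i-Ua_i\|_2^2=\|r_i\|_2^2+\|a_i-h_i\|_2^2$.

Each sampler is shared by all columns. Preparing $U$ and the pseudoinverses takes time $\tO(k^2t+k^3)$, and $k\le n$. Each column then costs $\tO(k)$ reads and $\tO(k^2)$ time.

(ii) Compute the $a_i$ as in (i). Let $W=UV$, and let $\Pi$ be a fresh $180m$-row sampler for $W$. The estimate
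\[
V^\top a_i+W^\top\Pi^\top\Pi(y_i-Ua_i)
\]
has mean $W^\top y_i=V^\top h_i$. By \eqref{eq:amm} its mean squared error is at most $k'\|r_i\|_2^2/(90m)$. Its squared error is thus at most $k'\|r_i\|_2^2/(9m)$ with probability at least $0.9$, and the median trick yields $g_i$. Only the sampled entries of $y_i-Ua_i$ are needed. Each costs one read and $O(k)$ time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Place the at most $kt$ non-zero rows of $U$ at the leaves of a binary tree of depth at most $\Delta=\lceil\log_2(2d)\rceil$. Identify each node with the set $B$ of rows below it. Let $\Omega$ have $b=O(\Delta^2L)$ rows, one column for each leaf, and independent $\mathcal N(0,1/b)$ entries. At node $B$ store the $b\times k$ matrix $\Omega_{\star,B}U_{B,\star}$. This is the sum of the matrices at its children, so the tree is built in time $\tO(k^2t)$.

For $z=Ua_i$, the value $\psi(B)=\|\Omega_{\star,B}U_{B,\star}a_i\|_2^2$ can be evaluated in time $\tO(k)$. It is distributed as $\|z_B\|_2^2\chi_b^2/b$. By the chi-squared tail bound, with high probability $\psi(B)$ is within a factor $e^{1/(4\Delta)}$ of $\|z_B\|_2^2$ for all nodes and all $i$.

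To sample, walk down from the root, choosing each child with probability proportional to $\psi$. A step from $B$ to $B'$ has probability at least $e^{-1/(2\Delta)}\|z_{B'}\|_2^2/\|z_B\|_2^2$. The product of the step probabilities is $p_\alpha$. It is computed along the way, and it is at least $e^{-1/2}z_\alpha^2/\|z\|_2^2\ge z_\alpha^2/(2\|z\|_2^2)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:poly} and~\ref{thm:gauss}}\label{app:main}
We use the following published result.

\begin{lemma}[Theorem~3 of \citealp{ahle20}]\label{lem:ahle}
Let $A$ be the degree-$\ell$ polynomial kernel matrix of $n$ given points in $\RR^k$. Let $\eta\in(0,1)$, $\lambda'>0$, and $\mu'\ge\max\{1,s_{\lambda'}(A)\}$. In time $\tO(\ell^5\eta^{-2}(\mu'+k)n)$ one can compute a matrix $Z'$ with $\tO(\ell^4\mu'/\eta^2)$ rows such that, with probability $1-1/\poly(n)$,
\[
(1-\eta)(A+\lambda'I)\preceq Z'^\top Z'+\lambda'I\preceq(1+\eta)(A+\lambda'I).
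\]
\end{lemma}

Both theorems follow from the next lemma.

\begin{lemma}\label{lem:general}
Let $K=vv^\top+K_+$, where $v\in\RR^n$ is known and $K_+$ has the form \eqref{eq:zonal}. Given $\mu\ge\max\{1,s_\lambda(K)\}$, with probability $1-1/\poly(n)$ one can compute $Z$ with at most $11s_\lambda(K)/\epsilon$ rows such that $Z^\top Z\approx_{\epsilon/2}K$. The reads and the time are bounded as in Theorem~\ref{thm:poly}.
\end{lemma}

\begin{proof}
Set $\delta=\epsilon/(40q)$, $\gamma=\delta\lambda$, and $\sigma=\mu/\delta$. Let $Y$ be the matrix associated with $K_+$. By \eqref{eq:sd} and Lemma~\ref{lem:transfer},
\[
s_\gamma(G)\le s_\lambda(K_+)/\delta\le\sigma,\qquad\|Y\|_F^2/\gamma\le\kappa/\delta .
\]
Run Algorithm~\ref{alg:halving}. By Lemma~\ref{lem:linear} it reads $\tO(\mu n/\delta^2+\mu t/\delta+\kappa/\delta)$ entries, and its time is bounded by $\sigma$ times this expression. No later step accesses $X$. By Lemma~\ref{lem:transfer}, the resulting matrix $\widehat K$ satisfies $\widehat K\approx_{\epsilon/10}K_+$ and $s_\lambda(\widehat K)\le3q\mu$.

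The summand $\widehat K_\ell=D_\ell\widehat\Gamma^{\circ\ell}D_\ell$ is the degree-$\ell$ polynomial kernel matrix of the columns of $\widehat YD^{-1}D_\ell^{1/\ell}$, which have dimension $\tO(\sigma)$. By \eqref{eq:sd}, $s_{\lambda/q}(\widehat K_\ell)\le3q^2\mu$. Apply Lemma~\ref{lem:ahle} to each $\ell\in[q]$ with $\lambda'=\lambda/q$ and $\eta=\epsilon/20$. To allow a union bound over $\ell$, pad each instance with zero points to $nq$ points, and drop the padding afterwards.

Stack the $q$ outputs, insert zero columns for the points that were set aside, and append the row $v^\top$. Call the result $Z_1$. Summing the $q$ guarantees gives
\[
Z_1^\top Z_1\approx_{\epsilon/10}vv^\top+\widehat K\approx_{\epsilon/10}K .
\]
The matrix $Z_1$ has $\tO(\poly(q/\epsilon)\mu)$ rows. Computing it and its SVD takes time $\tO(\poly(q/\epsilon)\mu^2n)$.

Let $Z$ have one row for each singular value of $Z_1$ whose square exceeds $(e^{3\epsilon/10}-1)\lambda$, namely the right singular vector scaled by that value. Then $Z^\top Z\approx_{3\epsilon/10}Z_1^\top Z_1$, and so $Z^\top Z\approx_{\epsilon/2}K$. If the $j$th largest singular value is kept, then the $j$th largest eigenvalue of $K$ satisfies
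\[
\lambda_j(K)+\lambda\ge e^{-\epsilon/5}e^{3\epsilon/10}\lambda\ge(1+\epsilon/10)\lambda .
\]
Each such eigenvalue contributes at least $\epsilon/11$ to $s_\lambda(K)$. Hence $Z$ has at most $11s_\lambda(K)/\epsilon$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Lemma~\ref{lem:general} with $v=0$, $(D_q)_{ii}=\|x_i\|_2^q$, and $D_\ell=0$ for $\ell<q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $K^{(q)}$ be the sum of the terms $\ell\le q$ in the expansion of Section~\ref{sec:gauss}. The remainder $K-K^{(q)}$ is PSD. Its $i$th diagonal entry is
\[
e^{-\|x_i\|_2^2}\sum_{\ell>q}\frac{\|x_i\|_2^{2\ell}}{\ell!}\le2^{-q}e^{-\|x_i\|_2^2}\sum_{\ell\ge0}\frac{(2\|x_i\|_2^2)^\ell}{\ell!}\le2^{-q}e^r .
\]
For a suitable $q=O(r+\log(2+n/(\epsilon\lambda)))$, the remainder has trace at most $\epsilon\lambda/4$. Thus $K^{(q)}\approx_{\epsilon/4}K$. Moreover $s_\lambda(K^{(q)})\le s_\lambda(K)$ and $\tr K^{(q)}\le\tr K=n$. Apply Lemma~\ref{lem:general} to $K^{(q)}$ with $v=D_0{\bf1}$ and accuracy $\epsilon/2$. This gives $Z^\top Z\approx_{\epsilon/4}K^{(q)}\approx_{\epsilon/4}K$ within the stated bounds.
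\end{proof}

\end{document}
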